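# The Price of Non-Unique Minimizers in Distributed Optimization Under the Restricted Secant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication $n$ agents need to minimize an average of smooth nonconvex costs when only the average satisfies the restricted secant inequality. The answer depends on the optimal set. For a large condition number $\kappa$, the optimal number of messages, and also of gradient evaluations, per digit of accuracy is $\Theta(\sqrt n\,\kappa)$ if the minimizer is unique. It is $\Theta(n^{2/3}\kappa)$ if the optimal set is only assumed to be convex. It is $\Theta(\min\{\kappa^2,n^{2/3}\kappa\})$ if, in addition, each local gradient is constant on that set. We obtain the corresponding tight bounds for every level of similarity between the local costs. One variance-reduced algorithm attains all of them. The lower bounds hold for arbitrary randomized first-order algorithms with messages of unlimited length.

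## I. Introduction

In distributed optimization, a group of agents minimizes the average of private cost functions by exchanging messages. For smooth strongly convex costs, fixed-stepsize methods converge linearly [1], and lower bounds show how much communication is unavoidable [2], [3].

Two relaxations of strong convexity are widely used: the restricted secant inequality (RSI) [4] and the weaker Polyak–Łojasiewicz (PL) condition [5]. Both allow nonconvex costs and non-unique minimizers. Yi, Zhang, Yang, Johansson and Chai [6] proved linear convergence of a distributed primal-dual method when the global cost satisfies the RSI. They assumed that the optimal set is convex and that each local gradient is constant on it, and they noted that their stepsize is conservative. Linear convergence was later proved under the PL condition, without the assumption on the local gradients [7]. These results do not identify the best possible rate under the RSI. Nor do they say whether non-uniqueness, or the assumption on the local gradients, affects that rate.

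Under the PL condition the optimal gradient complexity is known [8]–[11]. The RSI with condition number $\kappa$ implies the PL condition with condition number $\kappa^2$. So [8] gives $O(n+\sqrt n\,\kappa^2)$ gradient evaluations per digit of accuracy, and the rate listed in [12] for gradient descent under the RSI gives $O(n\kappa^2)$. Lower bounds for the PL class do not transfer to the smaller RSI class.

In this paper we find the optimal rate. Suppose that the local costs are $L$-smooth, their differences are $\delta$-smooth, and the RSI constant is $\nu$. Let $\kappa=L/\nu$. The choice $\delta=2L$ imposes no similarity. Up to universal constants, the number of messages needed for relative accuracy $\epsilon$ is $\log(1/\epsilon)$ times the entry below, whenever that entry exceeds a universal multiple of $n$.

| Optimal set | General $\delta$ | $\delta=2L$ |
|---|---|---|
| Convex | $(n\delta)^{2/3}L^{1/3}/\nu$ | $n^{2/3}\kappa$ |
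| Convex, with constant local gradients on it (the setting of [6]) | $\min\{\delta^2/\nu^2,\ (n\delta)^{2/3}L^{1/3}/\nu\}$ | $\min\{\kappa^2,\ n^{2/3}\kappa\}$ |
| One point | $\sqrt n\,\delta/\nu$ | $\sqrt n\,\kappa$ |

The main contribution is the lower bound in the first two rows. It has three consequences.

1. Non-uniqueness has a polynomial price, even when the optimal set is a product of line segments.
2. The assumption on the local gradients in [6] changes the complexity of the problem, although linear convergence does not need it.
3. The factor $n^{2/3}$ is optimal under the RSI. This factor appeared in the first nonconvex analyses of the stochastic variance-reduced gradient method (SVRG) [13]. For stationary points and under the PL condition it was later reduced to $\sqrt n$ (see [8]). Here no algorithm can reduce it.

Sections II and III give the definitions and the problem. Section IV contains the upper bounds and Section V the lower bounds. Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

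**Notations:** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal P_K$ is the projection onto a closed convex set $K$. A function is $L$-smooth if its gradient is $L$-Lipschitz. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

## II. Preliminaries

### A. Graphs

Let $\mathcal G$ be a connected undirected graph on $[n]$, with $n\ge2$ and diameter $\operatorname{diam}(\mathcal G)$. Its *separation* $\Delta(\mathcal G)$ is the largest distance between two disjoint vertex sets that each have at least $n/4$ vertices. For complete graphs, stars, paths, rings and square grids, $\Delta(\mathcal G)=\Theta(\operatorname{diam}(\mathcal G))$.

### B. Restricted Secant Inequality

Let $f:\mathbb R^p\to\mathbb R$ be differentiable, with minimum value $f^*$ and a nonempty convex set of minimizers $X^*$. Put $D(x)=\|x-\mathcal P_{X^*}(x)\|^2$.

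**Definition 1** ([4]). The function $f$ satisfies the RSI with constant $\nu>0$ if
$$\nabla f(x)^\top(x-\mathcal P_{X^*}(x))\ge\nu D(x)\qquad\text{for all }x\in\mathbb R^p.$$

## III. Problem Formulation and Assumptions

Agent $i\in[n]$ can *query* any point $x$ and receive $(f_i(x),\nabla f_i(x))$. The agents solve
$$\min_{x\in\mathbb R^p}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .$$
Given $x_0$, they must output a point $\hat x$ with $\mathbb E D(\hat x)\le\epsilon D(x_0)$.

**Assumption 1.** The optimal set $X^*$ is nonempty and convex.

**Assumption 2.** Every $f_i$ is $L$-smooth and every $f_i-f_j$ is $\delta$-smooth, where $0<\delta\le2L$.

**Assumption 3.** The average $f$ satisfies the RSI with constant $\nu\in(0,L]$.

**Assumption 4.** Every $\nabla f_i$ is constant on $X^*$.

**Assumption 5.** The set $X^*$ consists of one point.

For $s\in\{3,4,5\}$, let $\mathcal C_s$ be the class of problems that satisfy Assumptions 1 to $s$. Thus $\mathcal C_5\subset\mathcal C_4\subset\mathcal C_3$. Define
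$$N_3(\theta)=\kappa\theta^{2/3},\qquad N_4(\theta)=\min\{\kappa\theta^{2/3},\kappa^2\theta^2\},\qquad N_5(\theta)=\kappa\theta .$$

**Remark 1.** With $\delta=2L$, the class $\mathcal C_4$ is the one studied in [6]. That paper uses the sum of the local costs, so its RSI constant is $n\nu$.

We use two models of communication. Both allow shared random bits.

*Message model.* The agents take turns. In one turn, one agent makes any number of adaptive queries and then posts one message, of any length, that everyone can read. The next agent and the final output are determined by the messages and the random bits. The cost is the number of messages. In this model we set $\theta=\delta/(\sqrt nL)$.

*Round model.* In one round, every agent makes any number of adaptive queries and then sends arbitrary messages to its neighbors in $\mathcal G$. A designated agent gives the output. The cost is the number of rounds. In this model we set $\theta=\delta/L$.

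## IV. Distributed Algorithm and Upper Bounds

Agent 1 keeps an iterate $x_t$, an anchor $w_t$ and the vector $\nabla f(w_t)$, starting with $w_0=x_0$. Fix $h=1/(2L)$, $q\in(0,1]$ and $\gamma\in[0,1/2]$.

At iteration $t$, agent 1 contacts a random set $I_t$ of agents. In the message model, each agent belongs to $I_t$ independently with probability $q$. In the round model, $I_t=[n]$ with probability $q$, and $I_t=\emptyset$ otherwise. The update is
$$
\begin{aligned}
\zeta_{i,t}&=\nabla(f_i-f_1)(x_t)-\nabla(f_i-f_1)(w_t),\\
g_t&=\nabla f(w_t)+\nabla f_1(x_t)-\nabla f_1(w_t)+\frac1{nq}\sum_{i\in I_t}\zeta_{i,t},\\
x_{t+1}&=x_t-hg_t-\gamma(x_t-w_t),\\
w_{t+1}&=\begin{cases}x_{t+1}&\text{with probability }q,\text{ independently},\\ w_t&\text{otherwise.}\end{cases}
\end{aligned}\tag{1}
$$
A contacted agent receives $x_t$ and returns $\nabla f_i(x_t)-\nabla f_i(w_t)$. All agents are contacted at the start and whenever the anchor is reset.

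**Theorem 1.** In either model, consider a problem in $\mathcal C_s$ and let $N=N_s(\theta)$. Choose $q=\min\{1,(1+10N)/\kappa\}$. Choose $\gamma=0$ if $s\in\{3,4\}$, and $\gamma=q/2$ if $s=5$. Then
$$\mathbb ED(x_t)\le9\Big(1-\frac1{4\kappa}\Big)^tD(x_0).$$
For $\epsilon\le1/2$, the expected cost of accuracy $\epsilon$ is
$$O\big(n(1+N)\log(1/\epsilon)\big)\ \text{messages},\qquad\text{or}\qquad O\big(\operatorname{diam}(\mathcal G)(1+N)\log(1/\epsilon)\big)\ \text{rounds}.$$

**Proof:** See Appendix B. ∎

**Remark 2.** The parts of (1) are known. The estimator is that of loopless SVRG [14], applied to $f_i-f_1$. Correcting a local cost by a global gradient goes back to [15]. The pull toward the anchor is used in [16], which obtains the order $n+\sqrt n\,\kappa$ for strongly monotone problems. The order $n+\delta^2/\nu^2$ appears in [17] for strongly convex costs. Theorem 1 needs neither monotonicity nor convexity of any cost. Its proof combines $D$ and $f-f^*$ in one Lyapunov function, so that the decrease of $f$ cancels the second-order error in $D$. This gives a linear dependence on $\kappa$.

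**Remark 3.** In the message model, (1) sends one vector per message and uses only links to agent 1. The lower bounds below allow much stronger communication.

## V. Lower Bounds

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Fix either model and $s\in\{3,4,5\}$, and suppose that $N=N_s(\theta)\ge C$. For all integers $B,Q\ge1$ there is a dimension
$$p=O\big((B+N)(n+\log(BNQ))\big)$$
such that the following holds. For every randomized algorithm on $\mathbb R^p$ with cost at most $B$ and at most $Q$ queries, there is a problem in $\mathcal C_s$ with $D(0)>0$ on which, with probability at least $9/10$,
$$
\frac{D(\hat x)}{D(0)}\ge
\begin{cases}
c\exp\big(-CB/(nN)\big)&\text{in the message model},\\
c\exp\big(-CB/(\Delta(\mathcal G)N)\big)&\text{in the round model}.
\end{cases}
$$

**Proof:** See Appendix F, which uses Lemmas 1–3 below. ∎

The dimension grows only logarithmically with $Q$, so even a very large amount of local computation does not help. In the next statement, an algorithm must work in every dimension, and its number of queries may have any bound that does not depend on the dimension.

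**Corollary 1.** Suppose that $N_s(\theta)\ge C$ and that $\epsilon$ is below a universal constant.

1. The optimal expected number of messages on $\mathcal C_s$ is $\Theta\big(nN_s(\delta/(\sqrt nL))\log(1/\epsilon)\big)$.
2. For $\delta=2L$, this is also the optimal expected number of gradient evaluations.
3. If $\Delta(\mathcal G)=\Theta(\operatorname{diam}(\mathcal G))$, the optimal expected number of rounds is $\Theta\big(\operatorname{diam}(\mathcal G)N_s(\delta/L)\log(1/\epsilon)\big)$.

**Proof:** Theorem 1 gives the upper bounds on communication. For the lower bounds, take $x_0=0$ and stop an algorithm once its cost exceeds four times its worst-case expected cost. By Markov's inequality it still achieves $D(\hat x)\le4\epsilon D(0)$ with probability at least $1/2$. Now apply Theorem 2.

For statement 2, the lower bound follows by making each query a separate turn. Algorithm (1) uses $O((\kappa+n+nN_s)\log(1/\epsilon))$ queries in expectation, and $\kappa\le nN_s$ when $\delta=2L$. ∎

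### A. One Block

The hard problem is a chain of blocks. The minimizers of a block form a long segment, which passes close to the origin in an unknown direction $\sigma$. The visible slope leads along a path of length $\Theta(\ell)$ that is almost parallel to the segment. Near the end of this path, a force of size $\ell^{-2}$ points in the direction $\sigma$.

This force is switched on over a distance $\Theta(\ell)$, so it needs curvature only $O(\ell^{-3})$. It is the only part of the cost that is divided among the agents. The similarity constant therefore gains a factor $\ell^3$, while the RSI constant loses only a factor $\ell^2$.

Fix $\ell\ge1$ and integers $H,m\ge1$. Put $\mu=1/(2\cdot10^6H\ell^2)$. Let $S$ be the $C^2$ function that equals $1$ on $(-\infty,0]$, equals $1-10t^3+15t^4-6t^5$ on $[0,1]$, and equals $0$ on $[1,\infty)$. It satisfies $-2\le S'\le0$. Define
$$\beta(t)=S\big((t-5)/8\big),\qquad\varphi(t)=S(t-13).$$

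A block has the variable $\xi=(u,v)\in\mathbb R^m\times\mathbb R^m$ and two secret unit vectors $\rho,\sigma\in\Sigma=\{\pm m^{-1/2}\}^m$. Put
$$o=(40\ell\rho,0),\qquad e=(-\ell\rho,\sigma),\qquad K=\{o+\tau e:1\le\tau\le40\}.$$
In the *singleton variant* we take $\ell=1$ and $K=\{o+e\}$ instead. In both variants, $\|e\|\le\sqrt2\,\ell$, the set $K$ lies in the ball of radius $40\ell$ about the origin, and $\|\mathcal P_K(0)\|\le40$.

With $r=\xi-\mathcal P_K(\xi)$ and $R=\|\xi-o\|/\ell$, define
$$
\begin{aligned}
U(\xi)&=\int_0^Rt\varphi(t)\,dt-\frac{\beta(R)}{\ell^2}\,e^\top(\xi-o),\\
W(\xi)&=-\int_R^\infty t\,(1-\varphi(t))\,S(t-120)\,dt,\\
J(\xi)&=10^4+\frac{(\|\xi\|-40\ell)_+^2}{2\ell^2}+\frac\mu2\|\xi\|^2,\\
\Gamma(\xi)&=(1-16\|r\|^2)_+^2 .
\end{aligned}
$$
The function $W$ is the slope toward $o$, and $U$ contains the weak force. The function $J$ contains no secret, and $\Gamma$ detects arrival at $K$.

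**Lemma 1.** For all $\xi$ and all $\lambda\in[0,1]$, we have $J+U+\lambda W\ge1$ and
$$r^\top\nabla(J+U+\lambda W)\ge\min\Big\{\frac{\lambda\|r\|^2}{4\ell^2},1\Big\}+\mu\big(\|r\|^2-40\|r\|\big).$$

**Proof:** See Appendix C. ∎

### B. The Chain and the Local Costs

Take $T>H$ blocks with secrets $\rho_k,\sigma_k$, $k\in[T]$. Put $a_k=\exp(-k/H)$, and write a point of $\mathbb R^{2mT}$ as $x=(a_1\xi_1,\dots,a_T\xi_T)$. A subscript $k$ denotes a quantity of block $k$, evaluated at $\xi_k=(u_k,v_k)$. With $\Gamma_0=1$, the global cost is
$$F(x)=\sum_{k=1}^Ta_k^2\,(1-\Gamma_k)\,(J_k+U_k+\Gamma_{k-1}W_k).\tag{2}$$

Let $A_1,\dots,A_n$ be $m\times m$ matrices and let $b\ge1$ satisfy
$$\frac1n\sum_{i=1}^nA_i=I,\qquad\|(I-A_i)\sigma\|\le b\quad\text{for all }i\in[n],\ \sigma\in\Sigma.\tag{3}$$
The local costs are $F_i=F+\sum_{k=1}^{T-H}P_{i,k}$, where
$$P_{i,k}=a_k^2\,S(2Z_k)\,\frac{\beta(R_k)}{\ell^2}\,v_k^\top(I-A_i)\sigma_k,\qquad Z_k=\sum_{j=k+1}^{k+H}\Big(\frac{\Gamma_j}{\ell^2}+\varphi(R_j)\Big).\tag{4}$$
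By (3), the average of the $F_i$ is $F$.

**Lemma 2.** In both variants the following statements hold.

1. The optimal set of $F$ is $X^*=\prod_ka_kK_k$, and $F$ satisfies the RSI with constant $\mu/2$.
2. For a universal constant $C_1\ge1$, every $F_i$ is $C_1(1+b/\ell^3)$-smooth and every $F_i-F_j$ is $C_1b/\ell^3$-smooth.
3. If $H\ge\ell^2$, then every $\nabla F_i$ vanishes on $X^*$.

**Proof:** See Appendix D. ∎

A vector $v$ is *aligned* with a unit vector $\sigma$ if $\sigma^\top v>0.9\|v\|$. A point $x$ is *$k$-blind* if no $v_j$ with $j\ge k$ is aligned with $\sigma_j$, and no $u_j$ with $j>k$ is aligned with $\rho_j$.

**Lemma 3.** Let $k\le T-H$. There is a function $F_i^{(k)}$ that agrees with $F_i$ near every $k$-blind point and depends on the secrets only through
$$\rho_1,\dots,\rho_k,\qquad\sigma_1,\dots,\sigma_{k-1},\qquad A_i\sigma_k .$$
Moreover, $D(0)>0$, and every $k$-blind point $x$ satisfies $D(x)\ge10^{-6}\exp(-2(k-1)/H)\,D(0)$.

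**Proof:** See Appendix E. ∎

**Remark 4.** Several devices here come from earlier lower bounds. Chains with random directions are used in [18], geometrically shrinking scales in [9], and distant groups of agents in [3]. The closest work is [11]. It spreads each hidden direction over all components, using biased sign tables, and obtains the factor $\sqrt n$ under the PL condition. We use the same principle with disjoint groups of coordinates. The step beyond $\sqrt n$ comes from the tilted segment in Lemma 1, which is not available when the minimizer is unique.

## VI. Examples

The following orders are computed from Theorems 1 and 2. The factor $\log(1/\epsilon)$ is omitted.

**Example 1.** Let $\delta=2L$ and $\kappa=n^{3/5}$, with $n$ large. The optimal numbers of messages, and of gradient evaluations, are
$$\Theta(n^{11/10})\text{ on }\mathcal C_5,\qquad\Theta(n^{6/5})\text{ on }\mathcal C_4,\qquad\Theta(n^{19/15})\text{ on }\mathcal C_3 .$$
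All three classes are polynomially separated. The earlier bound through the PL condition is $O(n^{17/10})$.

**Example 2.** Take two agents with very similar costs, $\delta=\nu$. Under Assumption 4, $O(1)$ messages suffice for every $\kappa$. Without Assumption 4, the optimal number is $\Theta(\kappa^{1/3})$ for large $\kappa$.

## VII. Conclusions

We determined the optimal message and gradient complexities of smooth distributed optimization under the RSI, in high dimension and whenever $N_s(\theta)$ exceeds a universal constant. Uniqueness of the minimizer and constancy of the local gradients on the optimal set can each reduce the complexity by a polynomial factor. The results leave open the sharp rate when $N_s(\theta)$ is small, the round complexity on graphs whose separation is much smaller than their diameter, and the dependence on the dimension of $X^*$.

## Appendix

### A. Useful Lemmas

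The first lemma collects standard facts.

**Lemma 4.** (i) If $K$ is nonempty, closed and convex, then the map $\xi\mapsto r=\xi-\mathcal P_K(\xi)$ is 1-Lipschitz and is the gradient of $\|r\|^2/2$. Also, $r^\top(\xi-y)\ge\|r\|^2$ for all $y\in K$.

(ii) If $g$ is $M$-smooth, then $g(y)\le g(x)+\nabla g(x)^\top(y-x)+\frac M2\|y-x\|^2$. If also $g\ge0$, then $\|\nabla g\|^2\le2Mg$.

**Lemma 5.** Let $\sigma$ be uniform on $\Sigma$. Conditionally on at most $m/2$ of its coordinates, a fixed vector $v$ is aligned with $\sigma$ with probability at most $\exp(-m/56)$.

**Proof:** The zero vector is never aligned, so let $\|v\|=1$. The known coordinates contribute at most $1/\sqrt2<0.71$ to $\sigma^\top v$. By Hoeffding's inequality, the others contribute more than $0.19$ with probability at most $\exp(-0.19^2m/2)\le\exp(-m/56)$. ∎

### B. Proof of Theorem 1

Condition on $(x,w)=(x_t,w_t)$, and mark quantities at time $t+1$ by a superscript $+$. Write
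$$D=D(x),\qquad D_w=D(w),\qquad Y=\|x-w\|^2,\qquad\Psi=2h(f(x)-f^*)+\gamma Y .$$
By Lemma 4(ii), $0\le\Psi\le D/2+\gamma Y$. Note also that $q\ge1/\kappa$.

The estimator $g_t$ is unbiased. So $x-x^+$ has mean $z=h\nabla f(x)+\gamma(x-w)$. Let $\omega=\mathbb E\|x-x^+-z\|^2$. In the message model and the round model, respectively,
$$\omega=\frac{h^2(1-q)}{n^2q}\sum_i\|\zeta_{i,t}\|^2,\qquad\omega=\frac{h^2(1-q)}{q}\Big\|\frac1n\sum_i\zeta_{i,t}\Big\|^2 .$$
We always have $\|\zeta_{i,t}\|\le\delta\sqrt Y$. Under Assumption 4, comparison with the projections of $x$ and $w$ also gives $\|\zeta_{i,t}\|\le\delta(\sqrt D+\sqrt{D_w})$. Put $\eta=(1-q)\theta^2/(4q)$. In both models,
$$\omega\le\eta Y,\qquad\text{and under Assumption 4,}\qquad\omega\le2\eta(D+D_w).\tag{5}$$

Since $D^+\le\|x^+-\mathcal P_{X^*}(x)\|^2$ and $2h\nu=1/\kappa$, the RSI gives
$$\mathbb ED^+\le D-D/\kappa-2\gamma(x-w)^\top(x-\mathcal P_{X^*}(x))+\|z\|^2+\omega.\tag{6}$$
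As a function of $x$, $\Psi$ is 2-smooth and has gradient $2z$. Resetting the anchor cannot increase $\Psi$. Hence
$$\mathbb E\Psi^+\le\Psi-\|z\|^2+\omega.\tag{7}$$

Either $q=1$ and $\eta=0$, or $q\ge10N/\kappa$. This gives the bound on $\eta$ in each of the following cases.

*Case 1: $s\in\{3,4\}$ and $N=\kappa\theta^{2/3}$.* Here $\gamma=0$ and $\eta\le q^2/20$. Young's inequality gives
$$\mathbb EY^+=(1-q)\big(\|x-w-z\|^2+\omega\big)\le(1-q/2)Y+(2/q)\|z\|^2+\omega .$$
Let $V=D+3\Psi+qY$, so that $V\le\frac52D+qY$. The terms in $\|z\|^2$ cancel, and
$$\mathbb EV^+\le V-\frac D\kappa+5\omega-\frac{q^2}2Y\le V-\frac D\kappa-\frac{q^2}4Y .$$

*Case 2: $s=4$ and $N=\kappa^2\theta^2$.* Here $\gamma=0$ and $\eta\le1/(40\kappa)$. Let $\Phi=D+\Psi\le\frac32D$. By (5)–(7),
$$\mathbb E\Phi^+\le\Phi-D/\kappa+4\eta(D+D_w).$$
Also, $\mathbb ED_w^+\le(1-q)D_w+q\,\mathbb E\Phi^+$. Let $V=\Phi+D_w/(4\kappa q)$, so that $V\le\frac32D+\frac14D_w$. Then
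$$\mathbb EV^+\le V+\frac\Phi{4\kappa}-\frac D\kappa+5\eta(D+D_w)-\frac{D_w}{4\kappa}\le V-\frac D{2\kappa}-\frac{D_w}{8\kappa}.$$

*Case 3: $s=5$.* Here $\gamma=q/2$ and $\eta\le\gamma/4$. For the unique minimizer $x^*$,
$$2(x-w)^\top(x-x^*)=Y+D-D_w .$$
Put $\gamma'=\gamma+1/(4\kappa)\le3q/4$. Let $V=(1-\gamma')D+\Psi+(\gamma'/q)D_w$, so that $V\le\frac32D+\gamma Y+\frac34D_w$. Since $\mathbb ED_w^+=(1-q)D_w+q\,\mathbb ED^+$, inequalities (5)–(7) give
$$\mathbb EV^+=\mathbb E(D^++\Psi^+)+\Big(\frac{\gamma'}q-\gamma'\Big)D_w\le V-\frac{3D}{4\kappa}-\frac\gamma2Y-\frac{D_w}{4\kappa}.$$

In all three cases, $\mathbb EV^+\le(1-1/(4\kappa))V$. In Cases 1 and 2 we have $V\ge D$, and initially $V\le\frac52D(x_0)$. In Case 3 we have $V\ge D/4$, and initially $V\le\frac94D(x_0)$. This proves the rate, so $\lceil4\kappa\ln(9/\epsilon)\rceil$ iterations suffice.

In the message model, initialization and output cost $O(n)$, and an iteration costs at most $4nq$ in expectation. In the round model, contacting all agents and summing their replies takes at most $2\operatorname{diam}(\mathcal G)$ rounds on a shortest-path tree. This is done once at the start and, in expectation, $2q$ times per iteration. Since $\kappa q\le1+10N$, the cost bounds follow. ∎

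### C. Proof of Lemma 1

We have $U\ge-13\sqrt2$ and $-121^2/2\le W\le0$. This proves the first claim.

Differentiation gives
$$\ell^2\nabla(U+\lambda W)=\alpha\,(\xi-o)-\beta(R)\,e,$$
where
$$\alpha=\varphi(R)+\lambda(1-\varphi(R))S(R-120)-\beta'(R)\frac{e^\top(\xi-o)}{\ell^2R}.$$
The last term is present only for $5<R<13$, where $\varphi(R)=1$. Its absolute value is at most $\sqrt2/4<1/2$. Writing $\beta=\beta(R)$, we obtain
$$0\le\beta\le2\alpha\ \text{ always},\qquad\alpha=\beta=1\ \text{ if }R\le5,\qquad\alpha\ge\lambda/2\ \text{ if }R\le120 .\tag{8}$$

Let $\mathcal P_K(\xi)=o+\tau e$. Then $\xi-o=r+\tau e$, so
$$\ell^2\,r^\top\nabla(U+\lambda W)=\alpha\|r\|^2+(\alpha\tau-\beta)\,e^\top r .$$
The second term is at least $-\alpha\|r\|^2/2$ in each possible case:

- If $1<\tau<40$, then $e^\top r=0$.
- If $\tau=40$, then $e^\top r\ge0$ and $\alpha\tau\ge\beta$.
- If $\tau=1$ and $R\le5$, then $\alpha\tau=\beta$.
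- If $\tau=1$ and $R>5$, then $\|r\|\ge5\ell-\|e\|\ge2\|e\|$ and $|\alpha-\beta|\le\alpha$.

Only the last two cases occur in the singleton variant. Therefore
$$r^\top\nabla(U+\lambda W)\ge\frac{\alpha\|r\|^2}{2\ell^2}\ge0 .\tag{9}$$

Apply Lemma 4(i) to the ball of radius $40\ell$ with $y=\mathcal P_K(\xi)$, and to $K$ with $y=\mathcal P_K(0)$. This gives
$$r^\top\nabla J\ge\frac{(\|\xi\|-40\ell)_+^2}{\ell^2}+\mu\big(\|r\|^2-40\|r\|\big).\tag{10}$$
If $R\le120$, the lemma follows from (8)–(10). If $R>120$, then $\|\xi\|\ge80\ell$, so the first term on the right of (10) exceeds 1. ∎

### D. Proof of Lemma 2

*Statement 1.* By Lemma 1, $F\ge0$, with equality exactly when $\Gamma_k=1$ for all $k$. This identifies $X^*$. Put $d_k=\|r_k\|$. Then
$$D(x)=\sum_ka_k^2d_k^2,\qquad\nabla F(x)^\top(x-\mathcal P_{X^*}(x))=\sum_kr_k^\top\nabla_{\xi_k}F .$$

We have $\nabla\Gamma_k=-64(1-16d_k^2)_+\,r_k$. Since $W_{k+1}\le0$, summand $k+1$ of (2) contributes a nonnegative amount to $r_k^\top\nabla_{\xi_k}F$. Apply Lemma 1 to summand $k$ with $\lambda=\Gamma_{k-1}$. We obtain $r_k^\top\nabla_{\xi_k}F\ge a_k^2E_k$, where
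$$E_k=64(1-16d_k^2)_+d_k^2+(1-\Gamma_k)\Big[\min\Big\{\frac{\Gamma_{k-1}d_k^2}{4\ell^2},1\Big\}+\mu(d_k^2-40d_k)\Big].$$
We use three estimates.

(a) If $d_k\le1/8$, then $\Gamma_k\ge9/16$ and $1-\Gamma_k\le32d_k^2$. Hence $E_k\ge(48-160\mu)d_k^2\ge\mu d_k^2/2$.

(b) For every $k$, $(1-\Gamma_k)(d_k^2-40d_k)\ge d_k^2/2-800$. For $d_k\ge1/4$ this holds because $\Gamma_k=0$. For $d_k<1/4$ the left side is at least $-10$. Hence $E_k\ge\mu d_k^2/2-800\mu$.

(c) If $k$ is the first index with $d_k>1/8$, then $\Gamma_{k-1}\ge1/2$ and $1-\Gamma_k\ge7/16$. The minimum in $E_k$ is then at least $1/(512\ell^2)$. Hence
$$E_k\ge\frac\mu2d_k^2-800\mu+\frac1{1200\ell^2}.$$

If no index as in (c) exists, (a) proves the RSI. Otherwise, let $k$ be that index. Since $\sum_{j\ge k}a_j^2\le2Ha_k^2$,
$$\sum_ja_j^2E_j\ge\frac\mu2D(x)+a_k^2\Big(\frac1{1200\ell^2}-1600\mu H\Big)\ge\frac\mu2D(x).$$

*Statement 2.* All gradients below are locally Lipschitz, so it suffices to bound Hessians almost everywhere. Say that a function of the variables $\xi_j$ has *size* $M$ if its value, gradient and Hessian are $O(M)$, $O(M/\ell)$ and $O(M/\ell^2)$, respectively. Sizes multiply under products.

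In the variable $(\xi-o)/\ell$, the functions $U$, $W$ and $\varphi(R)$ are bounded together with their first two derivatives. So they have size 1. By Lemma 4(i), $\Gamma$ and its first two derivatives are $O(1)$. The Hessian of $J$ is $O(1)$ everywhere. On the support of $\Gamma$ we have $\|\xi\|\le41\ell$, so $J$ and $\nabla J$ are $O(1)$ there.

Thus $(1-\Gamma_k)(J_k+U_k+\Gamma_{k-1}W_k)$ is $O(1)$-smooth in $(\xi_{k-1},\xi_k)$. After multiplication by $a_k^2$, it is $O(1)$-smooth in $x$. Each block occurs in at most two summands, so $F$ is $O(1)$-smooth.

Next consider (4). The function $Z_k$ is nonnegative, and it is a sum of $O(\ell^{-2})$-smooth functions of different blocks. It is therefore $O(\ell^{-2})$-smooth. By Lemma 4(ii), $\|\nabla Z_k\|=O(1/\ell)$ wherever $Z_k\le1/2$. So $S(2Z_k)$ has size 1.

On the support of $\beta(R_k)$ we have $\|v_k\|\le13\ell$. So $\beta(R_k)v_k^\top(I-A_i)\sigma_k/\ell^2$ has size $b/\ell$. The function $P_{i,k}$ involves only the blocks $j=k,\dots,k+H$, for which $a_k/a_j\le\exp(1)$. Hence $P_{i,k}$ is $O(b/\ell^3)$-smooth in $x$.

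Finally, $P_{i,k}$ vanishes outside the closed set
$$\mathcal S_k=\{x:R_k\le13,\ Z_k\le1/2\}.$$
If $k<j\le k+H$ and $x\in\mathcal S_j$, then $Z_k\ge\varphi(R_j)=1$, so $x\notin\mathcal S_k$. Near any point, the nonzero functions $P_{i,k}$ therefore involve disjoint sets of blocks. So $\sum_kP_{i,k}$ is $O(b/\ell^3)$-smooth, which proves the statement.

*Statement 3.* On $X^*$ every $\Gamma_j$ equals 1, so $Z_k\ge H/\ell^2\ge1$. Hence $F_i=F$ near $X^*$, and $\nabla F_i=0$ on $X^*$. ∎

### E. Proof of Lemma 3

If $\|r_j\|\le1/4$, then $\|v_j-\tau\sigma_j\|\le1/4$ for some $\tau\ge1$. If $R_j\le14$, then $\|u_j-40\ell\rho_j\|\le14\ell$. In either case the vector is nonzero, and its angle with the corresponding secret is acute with sine at most $0.35$. It is therefore aligned with that secret.

So at a $k$-blind point, and by continuity near it,
$$\|r_j\|>1/4\quad(j\ge k),\qquad R_j>14\quad(j>k).\tag{11}$$
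Under (11), the formulas (2) and (4) simplify as follows:

- For $j\ge k$, we have $\Gamma_j=0$. In particular, no $W_j$ with $j>k$ appears.
- For $j>k$, we have $\beta(R_j)=\varphi(R_j)=0$ and $U_j=\int_0^\infty t\varphi(t)\,dt$.
- Consequently $Z_k=0$, and $P_{i,j}=0$ for $j>k$.

Define $F_i^{(k)}$ on the whole space by making these substitutions. It does not involve the secrets of any block after $k$. Since $R_k$ does not depend on $\sigma_k$, that secret occurs only in $U_k$ and $P_{i,k}$. Its total contribution is
$$\frac{a_k^2\beta(R_k)}{\ell^2}\Big(-v_k^\top\sigma_k+v_k^\top(I-A_i)\sigma_k\Big)=-\frac{a_k^2\beta(R_k)}{\ell^2}\,v_k^\top A_i\sigma_k .$$
This proves the first claim.

By (11), a $k$-blind point satisfies
$$D(x)\ge\frac1{16}\sum_{j=k}^{k+H}a_j^2\ge\frac{\exp(-2)}{16}Ha_k^2 .$$
The origin is 1-blind, so $D(0)>0$. Also $D(0)\le1600\sum_ja_j^2\le3200Ha_1^2$. Dividing the two bounds proves the last claim. ∎

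### F. Proof of Theorem 2

*Step 1: dividing the secrets.* Let $m$ be a multiple of $2n$, to be fixed in Step 3.

In the message model, split the $m$ coordinates into $n$ equal groups. Let $A_i$ be $n$ times the coordinate projection onto group $i$. Then $\|(I-A_i)\sigma\|^2=n-1$, so (3) holds with $b=\sqrt n$.

In the round model, choose disjoint sets $\mathcal V_1,\mathcal V_2$ of at least $n/4$ agents each, at distance $\Delta=\Delta(\mathcal G)$. Split the coordinates into two halves. For $i\in\mathcal V_j$, let $A_i$ be $n/|\mathcal V_j|$ times the projection onto half $j$. For all other agents, let $A_i=0$. Then (3) holds with $b=3$.

*Step 2: choosing the parameters.* Put $\vartheta=\delta/(2bL)$. Then $\theta/6\le\vartheta\le\theta/2$ and $\vartheta\le b\vartheta\le1$. For $1\le\ell\le\vartheta^{-1/3}$, define
$$f_i=\frac{\vartheta\ell^3L}{2C_1}\,F_i .$$
By Lemma 2, every $f_i$ is $L$-smooth and every difference is $\delta$-smooth. The average satisfies the RSI with constant $c_1\vartheta\ell L/H$, where $c_1=1/(8\cdot10^6C_1)$. Take $H=\lfloor c_1\kappa\vartheta\ell\rfloor$, so that this constant is at least $\nu$. Choose
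$$\ell=\begin{cases}\vartheta^{-1/3},&s=3,\\ \min\{\vartheta^{-1/3},\ c_1\kappa\vartheta/2\},&s=4,\\ 1\ \text{ (singleton variant)},&s=5.\end{cases}$$

In each case $\kappa\vartheta\ell=\Theta(N)$. If $C$ is large enough, then $N\ge C$ implies $\ell\ge1$, $H\ge1$ and $H=\Theta(N)$. For $s=4$ we also have $H\ge c_1\kappa\vartheta\ell/2\ge\ell^2$, so Assumption 4 holds by Lemma 2. The problem thus belongs to $\mathcal C_s$ for every choice of the secrets. The scale factor is known to the algorithm, so we may answer queries with $F_i$.

*Step 3: one block per epoch.* Group the turns into consecutive epochs of $\lfloor n/2\rfloor$ turns. In the round model, use epochs of $\lceil\Delta/2\rceil$ rounds. Regard the output as a query made in turn or round $B+1$, and let $k^*$ be its epoch. In the two models, respectively,
$$k^*-1\le3B/n,\qquad k^*-1\le2B/\Delta .\tag{12}$$
Set $T=k^*+H$. Let $m$ be the least multiple of $2n$ with
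$$m\ge56\ln\big(20\,Tn(B+1)Q\big).$$
Then $p=2mT$ has the stated order.

Fix the random bits of the algorithm. We may assume that it respects the budgets $B$ and $Q$ whatever answers it receives. Draw all secrets independently and uniformly from $\Sigma$. Consider a *simulated run*, in which the queries of agent $i$ during epoch $k$ are answered using $F_i^{(k)}$.

By Lemma 3, everything that happens before epoch $k$ in this run is determined by the secrets of blocks $1,\dots,k-1$. Condition on those secrets and on $\rho_k$. We claim that any given query in epoch $k$ is determined after exposing at most $m/2$ coordinates of $\sigma_k$.

- In the message model, expose group $i$ of $\sigma_k$ when agent $i$ begins a turn. At most $n/2$ groups are exposed during the epoch. Each agent is selected using only data exposed earlier, so the unexposed signs remain independent and uniform.
- In the round model, a query of agent $i$ can depend on answers from the current epoch only if they were given to agents within distance $\lceil\Delta/2\rceil-1<\Delta/2$ of $i$. These agents cannot include members of both $\mathcal V_1$ and $\mathcal V_2$. So it is enough to expose one fixed half of $\sigma_k$.

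In both models the secrets of later blocks remain unexposed. By Lemma 5, the query fails to be $k$-blind with probability at most $2T\exp(-m/56)$.

Label each query by its turn or round, its agent, and its position among that agent's queries in that turn or round. There are at most $n(B+1)Q$ labels. By a union bound, with probability at least $9/10$ every query of every epoch $k$ is $k$-blind, including the output.

On this event, Lemma 3 shows that every simulated answer equals the true value and gradient of $F_i$. By induction over the queries, the true run coincides with the simulated run. Its output is therefore $k^*$-blind, and
$$D(\hat x)\ge10^{-6}\exp\big(-2(k^*-1)/H\big)\,D(0).\tag{13}$$

The probability bound holds for every value of the random bits. By averaging, there is a fixed choice of secrets for which (13) holds with probability at least $9/10$ over those bits. Combining (12), (13) and $H=\Theta(N)$ proves the theorem. ∎
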